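# How Many Earlier Trials Are Needed to Exclude the Surrogate Paradox?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment can improve a surrogate endpoint, and the surrogate can improve the primary outcome, while the treatment worsens that outcome. Yin, Liu, Geng and Luo gave an optimal criterion to exclude this paradox for a binary surrogate, using a control arm and the causal effect of the surrogate. We ask what is gained from $m$ earlier trials of other treatments when the surrogate has $K$ levels. We show that $m$ trials can at best divide the level-specific risks in the criterion by $m+1$, and that $K-2$ ideally chosen trials do as well as any number. Earlier trials therefore add nothing for a binary surrogate with known risks. Trials that are less than ideal do far worse. If observed and causal odds never differ by more than a factor of 2, no number of trials improves much on having none. If no level has probability above $1/k$ in any arm, and the risks stay away from 0 and 1, the number of trials needed is exponential in $k$. The constants $m+1$, $K-2$ and 2, and the base of the exponential, are all best possible.

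**Key Words:** Average causal effect; Meta-analysis; Partial identification; Surrogate paradox.

## 1 Introduction

Clinical trials often record a surrogate because the primary outcome takes years to observe. Chen, Geng and Jia [1] showed that this can mislead even for a strong surrogate, one that carries the entire effect of the treatment. Under unmeasured confounding, two positive average causal effects (ACEs) can compose to a negative one. This is the surrogate paradox.

Yin et al. [2] found the optimal criterion to exclude the paradox for binary variables. Their data are the joint distribution of the surrogate and the outcome under control, the distribution of the surrogate under the new treatment, and the ACE of the surrogate on the outcome. The criterion demands a very large effect of the surrogate.

In practice, confidence in a surrogate also rests on earlier trials of other treatments. Jiang, Ding and Geng [3] used several trials to identify principal causal effects for a binary surrogate. Elliott et al. [4] and Hsiao and Parast [5] estimated the probability of the paradox in a new trial, under a normal random-effects model and a Gaussian process model respectively. These methods do not say what earlier trials can establish when only the assumptions of [2] are made.

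Two other literatures bear on that question. Bounding the outcome of a new assignment rule from experimental marginals is Manski's mixing problem [6]. Several arms also form an instrumental variable model, whose compatible counterfactual distributions were characterized by Beresteanu, Molchanov and Molinari [7] and by Song et al. [8]. Their characterization gives a linear program for any one data set, but it does not say how many arms are needed. Gunsilius [9] proved that the model has no testable implications when the intermediate variable is continuous.

In this paper we obtain sharp limits on what earlier trials can do. To our knowledge, the question has not been asked before. We allow the risk under intervention at every level of the surrogate to be known exactly, and every trial to be infinitely large and drawn from the same population. Our impossibility results therefore also hold when less is known.

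Section 2 motivates the question, and Sections 3 and 4 set it up. Section 5 contains the main results, which Section 6 extends to non-binary outcomes. Section 7 returns to the example and Section 8 concludes. Proofs are in the supplementary material.

## 2 Motivating Example

Yin et al. [2] studied systolic blood pressure, dichotomized at 140 mm Hg, as a surrogate for ten-year mortality in diabetic patients. Their bounds correspond to a risk of 0.165 under standard therapy. Excluding the paradox for intensive therapy would have required the surrogate to have an ACE above 0.688.

Two remedies suggest themselves. Blood pressure could be recorded in whole mm Hg, which makes full mediation more plausible. The completed trials of other antihypertensive drugs could also be added to the data. We would like to know, before collecting those trials, whether they could be enough.

## 3 Notation and Assumptions

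The surrogate $S$ takes values in $\{1,\dots,K\}$. The outcome $Y$ is binary, and $Y=0$ is the adverse event. The treatment is $T=0$ for control, $T=1$ for the new treatment, and $T=2,\dots,m+1$ for the earlier treatments. We call each of these last $m$ arms an *earlier trial*. The earlier trials and the control arm are the *observed arms*. Let $S_t$ be the potential surrogate under treatment $t$, and $Y_s$ the potential outcome when the surrogate is set to $s$.

**Assumption 1.** (Randomization in one population) $T\perp(Y_1,\dots,Y_K,S_0,\dots,S_{m+1})$.

**Assumption 2.** (Strong surrogate) The outcome under treatment $t$ is $Y_{S_t}$.

Both assumptions hold throughout, and confounding between $S$ and $Y$ is unrestricted. The data are

- the causal risks $z_s=P(Y_s=0)\in(0,1)$;
- the law $P_t(s,y)=P(S=s,Y=y\mid T=t)$ of each observed arm;
- the surrogate distribution $p_s=P(S=s\mid T=1)$ of the new arm.

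Write $Z_s=\{Y_s=0\}$, and let $\rho=P(Y=0\mid T=0)>0$ be the control risk.

## 4 Surrogate Paradox

Suppose that $z_s$ is nonincreasing in $s$ and that the new treatment shifts the surrogate upward. The paradox occurs if the new treatment nevertheless raises the risk. All our examples have these two monotonicity properties, although none of our bounds needs them.

A *model* is a joint distribution of the potential outcomes that reproduces the data. Let $R$ be the largest value of $P(Y=0\mid T=1)$ over all models. The sharp lower bound for $\mathrm{ACE}(T\to Y)$ is
$$L=\rho-R .$$
As in the criteria of [2], we say that the data *exclude the paradox* when $L>0$.

Once the $z_s$ are known, an earlier trial can inform us only about the dependence among $Y_1,\dots,Y_K$. This dependence matters. If the events $Z_s$ largely coincide, few patients can be harmed by any treatment. If they are spread out, a treatment can move many patients to levels that are harmful for them.

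## 5 Excluding the Surrogate Paradox

### 5.1 What $m$ trials can achieve

For $\lambda>0$ define
$$F(\lambda)=\sum_{s=1}^K\min\{p_s,\;z_s/\lambda\}.$$
The inequality $R\le F(1)$ is the elementary mixing bound (compare [6]), and it uses no trials. The first theorem limits how far trials can improve on it.

**Theorem 1.** Whatever the results of the $m$ earlier trials,
$$\max\big[F(m+2),\ \min\{\rho,F(m+1)\}\big]\ \le\ R\ \le\ F(1).$$
Hence the paradox is excluded if $F(1)<\rho$, and it can be excluded only if
$$\sum_{s=1}^K\min\Big\{p_s,\ \frac{z_s}{m+1}\Big\}<\rho. \tag{1}$$
For every $m\ge1$, the necessity of (1) fails if $m+1$ is replaced by a smaller number.

Condition (1) involves the earlier trials only through their number, so it can be checked before they are collected. When it fails, benefit cannot be established. When $F(m+2)>\rho$, some model makes the new treatment strictly harmful.

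**Corollary 1.** Suppose that $p_s\le 1/k$ and $z_s\ge\theta\rho$ at every level with $p_s>0$. Then excluding the paradox requires $m+1>\theta k$.

Indeed, if $m+1\le\theta k$, the $s$th term of (1) is at least $\rho p_s$.

### 5.2 How many trials are enough

**Theorem 2.** Fix the population, the control arm and the new arm. If some collection of earlier trials excludes the paradox, then there are at most $K-2$ treatments whose trials in the same population exclude it. For every $K\ge3$, the number $K-2$ cannot be reduced.

The treatments in Theorem 2 are hypothetical, and need not belong to the original collection.

For $K=2$, Theorems 1 and 2 show that $F(1)<\rho$ is necessary and sufficient however many trials are available. Label the levels 0 and 1, put $\gamma=z_0-z_1$, and assume $\mathrm{ACE}(T\to S)>0$. Then $\rho\le z_0+\min\{z_1,p_1\}$, so the criterion reduces to $p_0+z_1<\rho$. Replacing $z_0$ by its upper bound $1-P(Y=1,S=0\mid T=0)$ gives
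$$\gamma>P(S=0\mid T=1)+P(Y=1,S=1\mid T=0),$$
which is one of the two thresholds in [2]. For a binary surrogate, earlier trials can thus help only by informing us about the two risks.

### 5.3 Mildly confounded trials

A trial in which $P(Y=0\mid S=s)=z_s$ for all $s$ might look like ideal support for the surrogate. Yet it is compatible with every dependence among the $Y_s$, so it leaves $R$ unchanged. Only trials with visible confounding are informative.

To measure confounding, take an observed arm $t$ and a level $s$ that it visits, and form the ratio of observed to causal odds,
$$\frac{P_t(s,0)/P_t(s,1)}{z_s/(1-z_s)}.$$
Let $\Gamma\in[1,\infty]$ be the largest of all these ratios and their reciprocals. Define also
$$R_{\rm ind}=\min_{A\subseteq\{1,\dots,K\}}\Big\{1-\prod_{s\in A}(1-z_s)+\sum_{s\notin A}p_s\Big\}.$$
This is the worst risk of the new treatment when $Y_1,\dots,Y_K$ are independent.

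**Theorem 3.**

(i) If $\Gamma\le2$, then $R\ge R_{\rm ind}\ge1-e^{-F(1)}$ for every $m$. In particular, the paradox can be excluded only if
$$F(1)<-\log(1-\rho). \tag{2}$$

(ii) For every $\epsilon>0$ there are data with $\Gamma<2+\epsilon$, $R_{\rm ind}>1-\epsilon$ and $R<\rho<\epsilon$.

For small $\rho$, condition (2) is nearly the condition $F(1)<\rho$, which uses no trials. Part (ii) shows that the behavior changes abruptly at $\Gamma=2$. Just above this value, trials can bring the worst risk from nearly 1 to nearly 0.

### 5.4 Diffuse trials

A finely measured surrogate has small probabilities at all levels in every arm. For an integer $k$, call the data *$k$-diffuse* if $P(S=s\mid T=t)\le1/k$ for all $s$ and all $t$. No restriction is now placed on $\Gamma$.

**Theorem 4.**

(i) Suppose that the data are $k$-diffuse, that $q\le z_s\le1-q$ for all $s$, and that $kq\ge3$. If
$$m+2\le\frac{(1-q)^{1-k}}{ek}, \tag{3}$$
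then every value in $[0,1]$ is the risk of the new treatment in some model.

(ii) Fix $0<q<\rho\le1-q$. There is a constant $C$ such that, for all large $k$, some $k$-diffuse data with control risk $\rho$, with all $z_s\in[q,1-q]$, and with $m\le k^C(1-q)^{-k}$ exclude the paradox.

The least number of diffuse trials that can ever suffice is therefore $(1-q)^{-k}$, up to polynomial factors in $k$. Under (3), the bounds on the risk of the new treatment are vacuous.

### 5.5 Some illustrative examples

**Example 1: (sharpness of $m+1$ and $K-2$)** Take integers $m,b\ge1$, numbers $0<\beta<\rho<1$, and $K=mb+2$. Level 1 has risk $\rho$, and the control places everyone there. Level 2 has risk $\beta$. The other levels have risk $\beta/b$ and form $m$ groups of $b$ levels. Let $p_1=0$ and $p_s=z_s/\{(m+1)\beta\}$ for $s\ge2$. Then
$$F(\lambda)=\min\{1,(m+1)\beta/\lambda\}.$$

In the population, the events $Z_s$ of each group partition $Z_2$. The $j$th earlier treatment sends a patient in $Z_2$ to the level of group $j$ at which that patient has the event. It sends everyone else to level 2.

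This trial has mass $z_s$ at $(s,0)$ for each $s$ in group $j$, and mass $1-z_2$ at $(2,1)$. In any model, the patients in these cells are therefore exactly those in $Z_s$ and in $Z_2^c$. Distinct cells are disjoint, so $Z_s\subseteq Z_2$ almost surely. Hence $R\le\beta<\rho$.

Given $\lambda<m+1$, we may choose $\rho\le F(\lambda)$. This proves the last claim of Theorem 1. With $\lambda=m$, condition (1) shows that no $m-1$ trials suffice. Taking $b=1$ gives $m=K-2$, which proves the last claim of Theorem 2.

**Example 2: (sharpness of $\Gamma=2$)** Let $n\ge3$. Level 1 has risk $\rho=2/n$, and the control places everyone there. There are also $n-1$ auxiliary levels and $k$ target levels, each with risk $1/n$. The new treatment is uniform on the target levels.

Divide the population into $n$ equal blocks. The event at the $i$th auxiliary level is block $i$, and the event at every target level is block $n$. Run one trial for each pair $s,s'$ of these levels with disjoint events. It sends $Z_s$ to $s$ and $Z_{s'}$ to $s'$, and divides the other patients equally between the two. Both observed risks are $2/n$, so $\Gamma=2(n-1)/(n-2)$.

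As in Example 1, each trial forces $Z_s\cap Z_{s'}$ to be null. In any model the auxiliary events thus occupy probability $1-1/n$, and all target events lie in the remainder. Hence $R\le1/n<\rho$.

On the other hand, $R_{\rm ind}$ is the minimum of the concave function $2-(1-1/n)^a-a/k$ over $a=0,\dots,k$. It therefore equals $1-(1-1/n)^k$. Taking first $n$ and then $k$ large proves Theorem 3(ii).

## 6 Extensions

The limits above do not depend on the outcome being binary. Let $Y$ take values in any finite set, and suppose that $Q_s(y)=P(Y_s=y)>0$ is known. Let $w(s,y)$ be a probability distribution with surrogate margin $p$. Call $w$ *attainable* if it is the law of the new arm in some model. This requires $w(s,y)\le Q_s(y)$ for all $s,y$.

**Theorem 5.** Each of the following conditions implies that $w$ is attainable.

(a) $w(s,y)\le Q_s(y)/(m+2)$ for all $s,y$.

(b) $w(s,y)\le Q_s(y)$ for all $s,y$. Moreover, $f(s,y)/Q_s(y)\le2f(s,y')/Q_s(y')$ for all $s,y,y'$, both for $f=w$ and for every observed law $f=P_t$.

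(c) The data are $k$-diffuse, $Q_s(y)\ge q$ for all $s,y$, $kq\ge3$, and (3) holds.

For a numerical outcome, the mixing bound lets the patients at level $s$ occupy the lowest fraction $p_s$ of $Q_s$. Part (a) says that after $m$ trials they may still be spread over the lowest fraction $(m+2)p_s$, provided these fractions are at most one.

## 7 Numerical Illustration

Return to Section 2, with $\rho=0.165$. The remaining numbers are hypothetical. Suppose that blood pressure in whole mm Hg is a strong surrogate, and that every causal risk is at least 0.10. Suppose also that no value has probability above $1/25$ under the new therapy, as for a normal distribution with standard deviation 10.

By Corollary 1, at least 15 earlier trials are needed even if their results are ideal. If the observed arms have $\Gamma\le2$, Theorem 3 and the concavity argument of Example 2 give $R\ge1-0.9^{25}>0.92$ for any number of trials. For arbitrary $p$ and $z$, such trials can relax the requirement $F(1)<0.165$ no further than $F(1)<0.181$.

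Finally, suppose that diastolic pressure is added to the surrogate, that the data become 200-diffuse, and that all risks lie in $[0.1,0.9]$. By Theorem 4, two million trials would leave the risk of the new therapy completely unrestricted.

## 8 Discussion

Yin et al. [2] suggested enlarging the surrogate to a vector until it mediates the whole treatment effect. Our results show the cost of doing so. If the largest probability of a level decreases exponentially with the dimension and the risks stay away from 0 and 1, the number of ideal trials needed grows exponentially. The number of diffuse trials needed grows doubly exponentially.

These are worst-case statements, and they do not say that the paradox is likely. They show that, when the mixing bound is far from sufficient, a guarantee drawn from a realistic number of mildly confounded or diffuse trials needs further assumptions. Examples are exchangeability of the new treatment with the old ones, as in [4, 5], or regularity of individual response curves. The sharpness examples use artificial treatments, and the polynomial factor in Theorem 4 remains undetermined.

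# Supplementary Material

## S1 Preliminaries

We allow any finite outcome set unless stated otherwise. A *cell* is a pair $(s,y)$. The vector $\mathbf Y=(Y_1,\dots,Y_K)$ *meets* a set $B$ of cells if $(s,Y_s)\in B$ for some $s$.

A *selection* is a variable $S'\in\{1,\dots,K,*\}$ jointly distributed with $\mathbf Y$, where $*$ means unassigned. Its *law* is $w(s,y)=P(S'=s,Y_s=y)$.

Two simple facts will be used repeatedly. First, if $\sum_yw(s,y)\le p_s$ for all $s$, the selection can be *completed* to a surrogate with distribution $p$. To do so, send the unassigned patients to level $s$ with probability proportional to $p_s-\sum_yw(s,y)$. Second, selections for different arms under the same law of $\mathbf Y$ can be combined by drawing them independently given $\mathbf Y$.

The following lemma is standard. Part (a) is essentially the characterization in [7, 8].

**Lemma 1.** Let $\mathbf Y$ have law $\pi$.

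(a) A function $w\ge0$ on cells is the law of a selection if and only if $w(B)\le\pi(\mathbf Y\text{ meets }B)$ for all $B$.

(b) For a binary outcome, the largest risk of a treatment with surrogate distribution $p$ is
$$r(\pi)=\min_A\Big\{\pi\Big(\bigcup_{s\in A}Z_s\Big)+\sum_{s\notin A}p_s\Big\}.$$

*Proof.* Join a source to each vector $\mathbf y$ with capacity $\pi(\mathbf y)$. Join $\mathbf y$ to each of its cells $(s,y_s)$ with infinite capacity. Join each cell to a sink with capacity $w(s,y)$. Flows correspond to selections with law at most $w$. By the max-flow min-cut theorem, the largest flow is $\min_B\{\pi(\mathbf Y\text{ meets }B)+w(B^c)\}$. This gives (a). For (b), take $w(s,0)=p_s$ and $w(s,1)=0$, and complete the selection. ∎

## S2 Proof of Theorems 1 and 5(a)

The main step exchanges outcomes between two patients along a connected component of a graph, in the manner of a Kempe chain in graph coloring.

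**Lemma 2.** Let $w\ge0$ satisfy one of the following.

(a) Its total mass is at most 1, and $w(s,y)\le Q_s(y)/(m+2)$ for all $s,y$.

(b) The outcome is binary, the total mass is at most $\rho$, and $w(s,1)=0$ and $w(s,0)\le z_s/(m+1)$ for all $s$.

Then $w$ is the law of a selection under some distribution that reproduces the $Q_s$ and the observed arms.

*Proof.* Put $d=m+2$ in case (a) and $d=m+1$ in case (b). A *type* is a list $u=(y_1,\dots,y_K;(s_t)_{t\ne1})$ of the outcomes at all levels and the levels under the $m+1$ observed arms. Call a distribution on types *admissible* if it reproduces the $Q_s$ and the $P_t$.

*Separation.* Let $\mathcal W$ be the set of laws of selections under admissible distributions. It is a linear image of a polytope, so it is compact and convex. It is also closed under decreasing coordinates toward zero, since a selection can be thinned.

Suppose that $w\notin\mathcal W$. Then some function $h$ on cells satisfies
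$$\langle h,w\rangle>\max_{w'\in\mathcal W}\langle h,w'\rangle. \tag{S1}$$
Set $h$ to zero wherever $h<0$ or $w=0$. This does not decrease the left side. By thinning, it does not increase the right side. We may thus assume that $h\ge0$, and that $h(s,1)=0$ in case (b).

Put $g(u)=\max_sh(s,y_s)$. The right side of (S1) is the maximum of $Eg$ over admissible distributions. Let $\mu$ attain this maximum.

In case (a), let $\mathcal V$ be the support of $\mu$. In case (b), let $\mathcal V$ be the types in the support that have the event under control. In both cases $\mathcal V$ is nonempty, and $\mu(\mathcal V)$ is at least the total mass of $w$. Choose $v=(\mathbf y';(s'_t))\in\mathcal V$ minimizing $g$, and put $c=g(v)$.

*Claim.* For every $u=(\mathbf y;(s_t))$ in the support of $\mu$, the set $A=\{s:h(s,y_s)>c\}$ has at most $d$ elements.

To prove this, form a graph on the levels with one edge $\{s_t,s'_t\}$ for each observed arm, allowing loops. Given a connected component $H$, define two new types $\tilde u$ and $\tilde v$ as follows:

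- exchange $y_s$ and $y'_s$ for every $s\in H$;
- exchange $s_t$ and $s'_t$ for every arm whose edge lies in $H$.

Every edge lies wholly inside or wholly outside $H$. Hence in each observed arm, the new pair of types occupies the same two cells as the old pair. At each level it also has the same two outcomes. Moving a small equal mass from $u,v$ to $\tilde u,\tilde v$ therefore preserves admissibility.

Suppose that $A$ meets two components. Take $s^*\in A$ attaining $g(u)$, and let $H$ be a component that meets $A$ but does not contain $s^*$. Then $g(\tilde u)\ge g(u)$ and $g(\tilde v)>c=g(v)$. This contradicts the maximality of $\mu$.

So $A$ lies in one component. The graph has $m+1$ edges, so this component has at most $m+2$ vertices. This proves the claim in case (a).

In case (b), a component with $m+2$ vertices contains every edge, and so contains $s'_0$. Type $v$ has the event at $s'_0$, so $h(s'_0,0)\le c$. Also $h(s'_0,1)=0\le c$. Thus $s'_0\notin A$, and $|A|\le m+1$. The claim follows.

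*Conclusion.* By the claim, $(g(u)-c)_+\ge d^{-1}\sum_s\{h(s,y_s)-c\}_+$ on the support of $\mu$. Also $g\ge0$ everywhere and $g\ge c$ on $\mathcal V$. Hence
$$
\begin{aligned}
E_\mu g&=E_\mu\min(g,c)+E_\mu(g-c)_+\\
&\ge c\,\mu(\mathcal V)+\frac1d\sum_{s,y}Q_s(y)\{h(s,y)-c\}_+\\
&\ge\sum_{s,y}w(s,y)\big[c+\{h(s,y)-c\}_+\big]\ \ge\ \langle h,w\rangle .
\end{aligned}
$$
This contradicts (S1). ∎

Theorem 5(a) is immediate from Lemma 2(a).

For Theorem 1, apply Lemma 2(a) with $w(s,0)=\min\{p_s,z_s/(m+2)\}$ and $w(s,1)=0$, and complete the selection. This gives $R\ge F(m+2)$. Next take $w(s,0)=\min\{p_s,z_s/(m+1)\}$, scaled down if necessary to have total mass $\min\{\rho,F(m+1)\}$. Lemma 2(b) and completion give the other lower bound.

The upper bound holds because $P(S=s,Y=0\mid T=1)\le\min\{p_s,z_s\}$. Sharpness was shown in Example 1. ∎

## S3 Proof of Theorem 2

Let $\pi$ be the true law of $\mathbf Y$. It is compatible with every trial run in the population, so exclusion of the paradox implies $r(\pi)<\rho$.

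Let $A=\{a_1,\dots,a_n\}$ attain the minimum in Lemma 1(b). The set $A$ is nonempty because $\rho\le1$. It is not the set of all levels, because $\pi(\bigcup_sZ_s)\ge\rho$. Thus $1\le n\le K-1$.

For $i=2,\dots,n$, define a treatment that sends a patient to the first of $a_1,\dots,a_{i-1}$ at which that patient has the event, and to $a_i$ if there is none. Put $D_i=Z_{a_i}\setminus\bigcup_{l<i}Z_{a_l}$. The law of this trial is supported on the cells $(a_l,0)$ with $l<i$ and the two cells of level $a_i$. Its mass at $(a_i,0)$ is $\pi(D_i)$.

Let $\pi'$ be the law of $\mathbf Y$ in any model that reproduces these $n-1\le K-2$ trials. In the $i$th trial, a patient in $D_i$ can occupy only the cell $(a_i,0)$. Hence $\pi'(D_i)\le\pi(D_i)$, and
$$\pi'\Big(\bigcup_{s\in A}Z_s\Big)=z_{a_1}+\sum_{i=2}^n\pi'(D_i)\le\pi\Big(\bigcup_{s\in A}Z_s\Big).$$
By Lemma 1(b), $r(\pi')\le r(\pi)<\rho$. Sharpness was shown in Example 1. ∎

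## S4 Proof of Theorems 3 and 5(b)

For independent coordinates, the inequalities of Lemma 1(a) are the conditions of Border type [10] from auction theory. We verify them directly.

**Lemma 3.** Let $f$ be a probability distribution on cells with $f(s,y)\le Q_s(y)$ and $f(s,y)/Q_s(y)\le2f(s,y')/Q_s(y')$ for all $s,y,y'$. Then $f$ is the law of a selection under $Q_1\otimes\dots\otimes Q_K$.

*Proof.* Let $B$ be a nonempty set of cells with sections $B_s$, and consider only the levels with $B_s\neq\emptyset$. Put $x_s=Q_s(B_s)$ and $\alpha_s=f(\{s\}\times B_s)/x_s\le1$.

Outside $B_s$, the ratio $f(s,y)/Q_s(y)$ is at least $\alpha_s/2$. Level $s$ thus has mass at least $\alpha_sx_s+\alpha_s(1-x_s)/2$. Summing over levels gives
$$\sum_s\alpha_s(1+x_s)\le2 .$$
Relabel so that $x_1\ge x_2\ge\cdots$, with $x_2=0$ if there is only one level. For $s\ge2$ we have $x_s\le(1+x_s)x_2/(1+x_2)$. Therefore
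$$
\begin{aligned}
f(B)&\le\alpha_1x_1+\frac{x_2}{1+x_2}\{2-\alpha_1(1+x_1)\}
=\frac{\alpha_1(x_1-x_2)+2x_2}{1+x_2}\\
&\le\frac{x_1+x_2}{1+x_2}
\le x_1+x_2(1-x_1)\le1-\prod_s(1-x_s).
\end{aligned}
$$
The last expression is the probability that $\mathbf Y$ meets $B$, so Lemma 1(a) applies. ∎

Every observed arm satisfies $P_t(s,y)\le Q_s(y)$. Applying Lemma 3 to these arms and to $w$ proves Theorem 5(b).

If $\Gamma\le2$, Lemma 3 shows that the product law reproduces all observed arms. Lemma 1(b) then gives $R\ge R_{\rm ind}$. For any $A$, put $a=\sum_{s\in A}z_s$ and $b=\sum_{s\notin A}p_s$. Then $a+b\ge F(1)$, and
$$1-\prod_{s\in A}(1-z_s)+b\ \ge\ 1-e^{-a}+b\ \ge\ 1-e^{-a-b}\ \ge\ 1-e^{-F(1)}.$$
This proves Theorem 3(i). Part (ii) was shown in Example 2. ∎

## S5 Proof of Theorems 4 and 5(c)

A *clause* is a set of $k$ cells at distinct levels. The union bound and the random covering below follow Erdős's arguments for two-coloring hypergraphs [11]. Here we must also match all marginals and all arm laws exactly.

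**Lemma 4.** Suppose that $Q_s(y)\ge q$ for all $s,y$, and that $kq\ge3$. Let at most $M$ clauses be given, where $2\le M\le(1-q)^{1-k}/(ek)$. Then there is a law of $\mathbf Y$ with marginals $Q_s$ under which

(a) $\mathbf Y$ meets every given clause almost surely;

(b) $\mathbf Y$ meets any set of $i\le k-1$ cells at distinct levels with probability at least $i/k$.

*Proof.* Put $\eta=(1-q)/k<q$ and $a=1-q+\eta=(1-q)(1+1/k)$. Then $Ma^k\le Me(1-q)^k\le\eta$.

Let $\mathcal C$ be the compact convex set of tuples $\nu=(\nu_1,\dots,\nu_K)$ of probability vectors with $|\nu_s(y)-Q_s(y)|\le\eta$ for all $s,y$. Under the product of the $\nu_s$, some given clause is missed with probability at most $Ma^k\le\eta$. Let $\pi_\nu$ be this product law conditioned on meeting all the given clauses. Its marginals $\pi_{\nu,s}$ differ from $\nu_s$ by at most $\eta$ in each entry.

The continuous map $\nu_s\mapsto Q_s+\nu_s-\pi_{\nu,s}$ therefore sends $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point. At that point $\pi_\nu$ has marginals $Q_s$ and satisfies (a).

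Under this law, a set of $i$ cells at distinct levels is missed with probability at most $a^i/(1-\eta)\le a^i/(1-1/k)$. For (b), it suffices to show that $a^i\le(1-1/k)(1-i/k)$ for $1\le i\le k-1$. By convexity in $i$, only the endpoints need checking. They follow from
$$a\le\Big(1-\frac3k\Big)\Big(1+\frac1k\Big)\le\Big(1-\frac1k\Big)^2,\qquad a^{k-1}\le\frac{\eta}{Ma}\le\frac1{2(k+1)}\le\frac{k-1}{k^2}.\qquad ∎$$

**Proof of Theorems 5(c) and 4(i).** Consider a probability distribution on cells in which every level has mass at most $1/k$. We first show that it is a mixture of uniform distributions on clauses. Its surrogate margin, multiplied by $k$, lies in $\{x\in[0,1]^K:\sum_s x_s=k\}$. The vertices of this polytope are the indicators of $k$-sets. Draw a $k$-set from the resulting mixture, and at each of its levels draw $y$ from the conditional outcome distribution. This gives the required random clause.

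Draw one clause in this way for $w$ and for each observed arm. Given these $m+2$ clauses, take the law of $\mathbf Y$ from Lemma 4. By Lemma 1(a), the uniform distribution on each clause is the law of a selection. Averaging over the clauses gives a model in which the new arm has law $w$. This proves Theorem 5(c).

For Theorem 4(i), take $w(s,0)=xp_s$ and $w(s,1)=(1-x)p_s$ with any $x\in[0,1]$. ∎

**Proof of Theorem 4(ii).** Let $n=k^2$. The lowest $k$ levels have risk $\rho$, and the control is uniform on them, independently of $\mathbf Y$. The other levels have risk $q$. They form a set $W$ of size $n$ and a set $V$ of size $k$. The new treatment is uniform on $V$.

*Covering families.* For $0<x<1-1/k$, put $N(x)=\lceil n(1-x-1/k)^{-k}\rceil$. There is a family $\mathcal I(x)$ of at most $N(x)$ $k$-subsets of $W$ such that every $X\subseteq W$ with $|X|\le xn$ is disjoint from some member.

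Indeed, a uniform random $k$-subset avoids a given $X$ with probability at least $(1-x-1/k)^k$. The probability that some $X$ is avoided by none of $N(x)$ independent subsets is thus at most $2^ne^{-n}<1$.

Put $\delta=4(\log k)/k$ and $D=1/(\rho-q)$. As $k\to\infty$,
$$N(q-\delta)\le1+k^2(1-q)^{-k}(1+\delta-1/k)^{-k}=O\{k^{-2}(1-q)^{-k}\},$$
and $N(q+D\delta)\le k^{O(1)}(1-q)^{-k}$.

*The population.* For large $k$, the first estimate lets us apply Lemma 4 on $W$ to the clauses $I\times\{0\}$ with $I\in\mathcal I(q-\delta)$. This defines the law of $(Y_s)_{s\in W}$. Let all $Y_v$ with $v\in V$ equal a single variable with risk $q$, and fix $v_1\in V$.

*The trials.* There are two kinds.

1. For each $I\in\mathcal I(q-\delta)$, take a trial whose law is uniform on $I\times\{0\}$. It exists by Lemmas 4 and 1(a).
2. For each $I\in\mathcal I(q+D\delta)$ and each $v\in V\setminus\{v_1\}$, delete one element of $I$ to get $I'$. By Lemmas 4(b) and 1(a), some selection has mass $1/k$ on each cell of $I'\times\{0\}$. The remaining patients have mass $1/k$. Send them to $v_1$ if $Y_{v_1}=0$, and to $v$ otherwise. This trial is supported on $(I'\times\{0\})\cup\{(v_1,0),(v,1)\}$.

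The data are $k$-diffuse, and $m\le N(q-\delta)+kN(q+D\delta)\le k^C(1-q)^{-k}$.

*Exclusion.* Take any model for these data, and put $X=\{s\in W:Y_s=0\}$. The trials of the first kind force $X$ to intersect every member of $\mathcal I(q-\delta)$. Hence $|X|>(q-\delta)n$ almost surely. Since $E|X|=qn$, Markov's inequality applied to $|X|-(q-\delta)n$ gives
$$P\{|X|>(q+D\delta)n\}\le\frac1{1+D}<\rho-q .$$

Outside this event, $X$ avoids some $I\in\mathcal I(q+D\delta)$. In the trial indexed by $(I,v)$, the patient must then occupy $(v_1,0)$ or $(v,1)$. So $Y_v=0$ implies $Y_{v_1}=0$ for every $v\in V$. It follows that
$$P\Big(\bigcup_{v\in V}Z_v\Big)\le q+\frac1{1+D}<\rho .$$
The new treatment visits only $V$, so $R<\rho$. ∎
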